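# Worst-case shadow tomography on arbitrary tight measurement frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tight rank-1 measurement frames estimate observables of bounded Hilbert–Schmidt norm at a cost independent of the dimension, provided that the state or the observable is generic. We show that one additional unitary removes this proviso. Given any tight rank-1 frame, draw a Haar-random unitary once, and let a fair coin decide in each shot whether to apply it before measuring. Except with probability exponentially small in the dimension, every observable then has an unbiased estimator bounded by a universal multiple of its Hilbert–Schmidt norm. The ordinary sample mean therefore estimates any $M$ fidelities, on any state, from $O(\epsilon^{-2}\log M)$ samples. Two copies of the frame is the smallest number for which this holds. With $k$ rotated copies, every tight frame also reproduces the variance formula of a 3-design, for all states and observables at once, up to an error $O(k^{-1/4}\log^2k)$ that does not depend on the dimension.

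## I. Introduction

Shadow tomography is the task of predicting many expectation values of an unknown $d$-dimensional state from few copies [1]. Huang, Kueng and Preskill [2] showed that random Clifford measurements accomplish it with a variance controlled by the Hilbert–Schmidt norm of the observable alone. Innocenti *et al.* [3] placed this protocol within the theory of measurement frames [4]. They proved that every tight rank-1 frame, that is, every weighted projective 2-design, has a dimension-independent variance *on average over input states*. Their worst-case guarantee requires a 3-design, and they asked what can be guaranteed for the remaining 2-designs.

The strongest answer we know of is due to Yang, Chen and Zhu [5]. For every 2-design they bound the variance on the worst state, *on average over the eigenbasis of the observable*. They also show that a guarantee with no averaging needs order $d^3$ outcomes when the canonical estimator is used, and they construct special measurements of that size. Castellano *et al.* [6] obtain worst-case bounds for 2-designs that are close to 3-designs. Separately, optimizing the estimator for each observable is known to reduce the variance considerably in examples [7–9].

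Here we obtain a guarantee with no averaging from every tight rank-1 frame. Some change to the measurement is unavoidable, because a complete set of mutually unbiased bases (MUBs) or a symmetric informationally complete measurement (SIC) needs $\Omega(d)$ samples for certain fidelities. We prove that adding one rotated copy of the same frame is always enough. No assumption on third or higher moments is made. The conclusion is stronger than a variance bound, since the estimators themselves are bounded. We then show that further copies recover the 3-design variance state by state.

*Outline* — Section II reduces the existence of bounded estimators to a norm inequality. Section III states the two-copy theorem and its consequences, and Sec. IV treats several copies. Section V compares the results with earlier work, and Sec. VI concludes. The appendices contain the proofs of both theorems and examples showing their limits.

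## II. Bounded estimators on measurement frames

*Notation* — Throughout, $d\ge2$ and POVMs have finitely many outcomes. We write $\mathbb H$ for the Hermitian $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and norm $\|\cdot\|_2$. The traceless subspace is $\mathbb H_0$, and $X_0=X-(\operatorname{tr}X)I/d$. Logarithms are natural. The letter $C$ denotes universal constants that may change from line to line.

*Tight frames* — A rank-1 POVM has elements $\mu_b=d\,p_b\,\psi_b\psi_b^\dagger$, with unit vectors $\psi_b$ and a probability vector $p$. Put
$$t_X(b)=d\,\psi_b^\dagger X\psi_b ,$$
and let $\mathbb E_\mu$ be the average over $b\sim p$. On the state $\rho$, outcome $b$ has probability $p_bt_\rho(b)$. The canonical frame superoperator of Ref. [3] has quadratic form $\mathbb E_\mu t_X^2$. We write $\lambda_+(\mu)$ for its largest eigenvalue on $\mathbb H_0$.

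The frame is tight when
$$\kappa\,\mathbb E_\mu[t_Xt_Y]=\langle X,Y\rangle+\operatorname{tr}X\operatorname{tr}Y,\qquad \kappa=\frac{d+1}{d},\tag{1}$$
for all $X,Y\in\mathbb H$. In that case $\lambda_+(\mu)<1$. Rotations and mixtures of tight frames are tight.

*Estimators* — A real function $\hat o$ of the outcome is an unbiased estimator of $O$ if $\sum_b\hat o(b)\mu_b=O$. On a tight frame the canonical choice is $\operatorname{tr}O/d+\kappa t_{O_0}$. Overcomplete frames allow other choices. Their size is governed by the distinguishability norm [10],
$$\|X\|_\mu=\sum_b|\langle\mu_b,X\rangle|=\mathbb E_\mu|t_X|\le\sqrt{\lambda_+(\mu)}\,\|X\|_2\qquad(X\in\mathbb H_0).\tag{2}$$
The link is the standard duality behind Kashin representations [11].

**Lemma 1.** *Suppose a POVM $\omega$ satisfies $\|X\|_\omega\ge\gamma\|X\|_2$ on $\mathbb H_0$, with $\gamma>0$. Then every $O$ has an unbiased estimator with $|\hat o(b)-\operatorname{tr}O/d|\le2\|O_0\|_2/\gamma$ for all $b$.*

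*Proof.* The map $(\langle\omega_b,X\rangle)_b\mapsto\langle O_0,X\rangle$, for $X\in\mathbb H_0$, is a functional of norm at most $\|O_0\|_2/\gamma$ on a subspace of $\ell_1$. By Hahn–Banach it is represented by a vector $f$ with $\max|f_b|\le\|O_0\|_2/\gamma$. Thus $\sum_bf_b\omega_b=O_0+aI$ for some $a$, and taking traces gives $|a|\le\max|f_b|$. Set $\hat o(b)=f_b-a+\operatorname{tr}O/d$. ∎

The estimator with the smallest such bound can be found by a linear program, without any knowledge of $\rho$.

## III. Worst-case bounds from two frames

*Main result* — For POVMs $\mu,\nu$ and a unitary $U$, let $\omega_U$ be the POVM with elements $\frac12\mu_b$ and $\frac12U\nu_{b'}U^\dagger$.

**Theorem 1.** *For every $\Lambda\ge1$ there are constants $C_\Lambda,c_\Lambda>0$ with the following property. Let $\mu$ be any tight rank-1 frame in any dimension $d$. Let $\nu$ be any rank-1 POVM with $\lambda_+(\nu)\le\Lambda$, and let $U$ be Haar random. With probability at least $1-e^{-c_\Lambda d}$, every observable $O$ has an unbiased estimator on $\omega_U$ such that*
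$$|\hat o(b)-\operatorname{tr}O/d|\le C_\Lambda\|O_0\|_2\quad\text{for every outcome }b.\tag{3}$$
*In particular, $\operatorname{Var}[\hat o|\rho]\le C_\Lambda^2\|O_0\|_2^2$ for all $\rho$. For $\nu=\mu$ one may take $\Lambda=1$, so the constants are universal.*

*Sample complexity* — Take any $M$ observables with $\|O_0\|_2\le1$, for example rank-1 projectors. They may be chosen with full knowledge of $\mu$, $\nu$ and $U$, and so may the state. By Hoeffding's inequality, all $M$ sample means have error at most $\epsilon$, with probability at least $1-\delta$, once
$$N\ge 2C_\Lambda^2\,\epsilon^{-2}\log(2M/\delta).$$
No median-of-means step is needed.

*Size of the measurement* — Two copies of a SIC have $2d^2$ outcomes. In every dimension, two copies of the 2-designs of Ref. [12] form a tight frame with $(2+o(1))d^2$ outcomes.

The second POVM need not be informationally complete. Suppose $d$ is a prime power, $\mu$ is a complete set of MUBs, and $\nu$ is the uniform mixture of $q$ of these bases. Traceless operators that are diagonal in different MUBs are orthogonal, so $\lambda_+(\nu)=d/q$. For any fixed $0<\beta\le1$, therefore, $d+1+\lceil\beta d\rceil$ bases achieve Eq. (3) with $\Lambda=1/\beta$. Informational completeness alone requires $d+1$ bases.

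*Idea of the proof* — By Lemma 1, we must exclude a unit operator $X\in\mathbb H_0$ for which both $\|X\|_\mu$ and $\|U^\dagger XU\|_\nu$ are small. A direct union bound does not work. A net of operators has $e^{\Omega(d^2)}$ points, while concentration for a low-rank $X$ has an exponent of order only $d$.

Instead, we suppose that such an $X=X(U)$ exists and describe it through noisy Gaussian channels, one eigenvector at a time. Tightness and the smallness of $\|X\|_\mu$ imply that an accurate description carries little information about $U$ (Appendix C). A transport argument then shows that $U^\dagger XU$ is close in law to a uniformly rotated operator (Appendix B). Such an operator has mean $\nu$-norm at least $1/3$ (Appendix A), which gives a contradiction.

## IV. Variance for several rotated frames

The constant in Theorem 1 is large. Further copies bring the variance down to that of a 3-design, for which the canonical estimator gives [2,3]
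$$\operatorname{Var}_3(O,\rho)=\frac{d+1}{d+2}\left[\operatorname{tr}O_0^2+2\operatorname{tr}\rho O_0^2\right]-(\operatorname{tr}\rho O_0)^2.\tag{4}$$

**Theorem 2.** *There are universal constants $C,k_0$ with the following property. Let $\mu$ be any tight rank-1 frame, let $k\ge k_0$, and let $U_1,\dots,U_k$ be independent Haar-random unitaries. Let $\omega$ have elements $U_j\mu_bU_j^\dagger/k$. With probability at least $1-k^{-d/2}$, every $O$ has an unbiased estimator on $\omega$ with $|\hat o-\operatorname{tr}O/d|\le C\|O_0\|_2\log k$ and*
$$\max_\rho\big|\operatorname{Var}[\hat o|\rho]-\operatorname{Var}_3(O,\rho)\big|\le C\,\frac{\log^2k}{k^{1/4}}\,\|O_0\|_2^2 .\tag{5}$$

The estimator is a clipped version of the canonical one, plus a small correction that removes the bias exactly. The proof is in Appendix D.

*Worst-case constant* — Let $a$ and $-a'$ be the extreme eigenvalues of $O_0$, and put $y=\operatorname{tr}\rho O_0$. Positivity of $(aI-O_0)(O_0+a'I)$ gives
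$$2\operatorname{tr}\rho O_0^2-y^2\le2(a-a')y+2aa'-y^2\le a^2+a'^2.$$
Hence $\operatorname{Var}_3\le2\|O_0\|_2^2$; the sharp 3-design value is discussed in Ref. [13]. So for each $\epsilon>0$, a number of copies depending only on $\epsilon$ gives every tight frame a worst-case variance of at most $(2+\epsilon)\|O_0\|_2^2$.

## V. Relation with earlier constructions

Table I compares the guarantees.

| Measurement | States | Observables | Guarantee |
|---|---|---|---|
| Any tight frame [3] | average at purity $P$ | all | variance $\frac{d^2+d-1-P}{d^2-1}$ |
| Any tight frame [5] | all | average | variance $\le1+2\sqrt2$ |
| 3-design [2,3] | all | all | Eq. (4) |
| $\Theta(d^2)$ special bases [5] | all | all | variance $\le14$ |
| Any tight frame, 2 copies (Theorem 1) | all | all | estimator bounded by $C$ |
| Any tight frame, $k$ copies (Theorem 2) | all | all | Eq. (4) up to $Ck^{-1/4}\log^2k$ |

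**Table I.** Guarantees for traceless observables of unit Hilbert–Schmidt norm.

*Fixed dual frames* — Our results are compatible with the $\Omega(d^3)$ outcome bound of Ref. [5] because our estimators depend nonlinearly on $O$. This dependence is necessary, since that bound extends to every fixed dual frame $\tilde\omega_b$.

To see this, let $\omega_b=w_b\psi_b\psi_b^\dagger$ have $n$ outcomes, and put $a_b=\psi_b^\dagger\tilde\omega_b\psi_b$. The superoperator trace of the identity $\sum_b\langle\omega_b,\cdot\rangle\tilde\omega_b=\mathrm{Id}$ gives $\sum_b w_ba_b=d^2$. Since $\sum_b w_b=d$, Cauchy–Schwarz gives $w_ba_b^2\ge d^3/n$ for some $b$. The variance for $O=\rho=\psi_b\psi_b^\dagger$ is then at least $d^3/n-1$.

*Distinguishability norms* — The hypothesis of Lemma 1, with constant $\gamma$, was known for 4-designs [14]. Aubrun and Lancien [15] proved it for a POVM built from $O(d^2)$ independent random vectors, and Ref. [16, Sec. 6.9] discusses outcome numbers close to $d^2$. The existence of *some* small POVM with bounded estimators is thus implicit in those works. Theorem 1 obtains the property from *every* 2-design with a single rotation, and the resulting two-copy frame is exactly tight.

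*Origin of the methods* — Theorem 1 is an analogue of Kashin's theorem on two rotated $\ell_1$ norms [17]. Proposition 2 below is an analogue of the averaging theorem of Ref. [18]. Those results use the full orthogonal group, whose action on $\mathbb H_0$ does not map POVMs to POVMs, so they do not apply here. Our proofs use Marton's sequential coupling [19], the idea of charging mutual information scale by scale [20], and the link between Gaussian widths and Bayesian estimation exploited in Ref. [21].

## VI. Conclusions and forward look

The average-case theorem of Ref. [3] becomes a worst-case theorem, with bounded estimators, as soon as the frame is used in two random orientations. More orientations recover the 3-design variance. Appendix E shows that one orientation is insufficient in general, and that a small averaged variance cannot replace tightness.

These results concern sample complexity. A Haar-random unitary has no efficient circuit, and our post-processing is polynomial in the number of outcomes rather than in the number of qubits. It remains open whether an explicit, efficiently implementable unitary suffices for frames such as MUBs. The optimal two-copy constant is also open.

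## Appendix A: Haar averages

Let $\mathbb E_{\rm H}$ denote the average of functions of $t_X=d\,\psi^\dagger X\psi$ over a uniformly random unit vector $\psi$. For a function $F$ on operators, put $\bar F(X)=\int dW\,F(WXW^\dagger)$, with $dW$ the Haar measure. If $F(X)=\mathbb E_\nu\varphi(t_X)$ for any rank-1 POVM $\nu$, then $\bar F(X)=\mathbb E_{\rm H}\varphi(t_X)$.

We need two standard estimates. For $X\in\mathbb H_0$ with $\|X\|_2=1$,
$$\mathbb E_{\rm H}|t_X|\ge\tfrac13,\qquad \mathbb E_{\rm H}\,e^{|t_X|/2}\le3.\tag{A1}$$

Let $g$ be a circular complex Gaussian vector with $\mathbb Egg^\dagger=I$. Then $G=g^\dagger Xg$ equals $t_X$ times an independent positive variable of mean one. Also $G=\sum_ix_i(E_i-1)$, where the $x_i$ are the eigenvalues of $X$ and the $E_i$ are independent exponential variables of mean one.

Hence $\mathbb EG^2=1$ and $\mathbb EG^4=3+6\sum_i x_i^4\le9$. Hölder's inequality gives $\mathbb E|G|\ge1/3$, which is the first estimate. The inequality $-y-\log(1-y)\le y^2$ for $|y|\le\frac12$ gives $\mathbb Ee^{\pm G/2}\le e^{1/4}$. Jensen's inequality then gives the second estimate.

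## Appendix B: Decoupling an operator from a random unitary

Here and below, minimizers and witnesses range over compact sets defined by continuous conditions, and we choose them measurably. Relative entropy is denoted by $\mathrm{KL}$.

*Transport inequality* — Haar measure on $\mathrm U(n)$ satisfies a logarithmic Sobolev inequality with constant $6/n$ for the Hilbert–Schmidt metric [22]. By the Otto–Villani theorem [23], any random unitary $T$ can therefore be coupled with a Haar unitary $T'$ so that
$$\mathbb E\|T-T'\|_2^2\le\frac Cn\,\mathrm{KL}(\operatorname{law}T\,\|\,\mathrm{Haar}).\tag{B1}$$

*Spectral scales* — Fix a real matrix $D=\operatorname{diag}(x_1,\dots,x_d)$ with $|x_1|\ge\dots\ge|x_d|$ and $\|D\|_2\le1$. Fix an integer $m\ge0$ with $4^m\le d/2$. Define
$$r_s=\#\{i:|x_i|>2^{-s}\}\quad(0\le s\le m),\qquad r_{m+1}=d.$$
Thus $r_0=0$ and $r_m\le d/2$. Summing a geometric series gives
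$$\sum_{s:\,r_s\ge i}4^{-s}\le\tfrac43x_i^2\quad(i\le r_m),\qquad\sum_{s\le m}4^{-s}r_s\le\tfrac43.\tag{B2}$$

For a unitary $W$, let $W_s$ consist of its first $r_s$ columns. Since $|x_i|\le2^{1-s}$ for $i>r_{s-1}$,
$$\|WDW^\dagger-W'DW'^\dagger\|_2^2\le4\|(W-W')D\|_2^2\le16\sum_{s=1}^{m+1}4^{-s}\|W_s-W'_s\|_2^2.\tag{B3}$$
Minkowski's inequality shows that finite nonnegative sequences satisfy
$$a_0=0,\quad a_s\le\sqrt2\,a_{s-1}+y_s\quad\Longrightarrow\quad\sum_s4^{-s}a_s^2\le C\sum_s4^{-s}y_s^2.\tag{B4}$$

*Completing isometries* — If $V=(A,B)$ is unitary and $A'$ is an isometry of the same shape as $A$, then there is a unitary $V'=(A',B')$ with
$$\|V'-V\|_2\le\sqrt2\,\|A'-A\|_2.\tag{B5}$$
Indeed, take any completion $(A',B'')$. The minimum of $\|B-B''T\|_2^2$ over unitaries $T$ is $2\sum_j(1-\sigma_j)$, where the $\sigma_j$ are the singular values of $B^\dagger B''$. The two diagonal blocks of the unitary $V^\dagger(A',B'')$ have the same singular values, apart from those equal to one. We may therefore use the singular values of $A^\dagger A'$ instead, and the resulting sum is at most $\|A-A'\|_2^2$.

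**Proposition 1.** *Let $U,V$ be random unitaries with any joint law, and put $X=VDV^\dagger$. Let $R_1,\dots,R_{m+1}$ be random variables, called records, each of which determines the preceding ones. For $s\le m$, let $\hat V_s$ be a $d\times r_s$ matrix determined by $R_s$. Let $\hat X\in\mathbb H$ be determined by $R_{m+1}$. Put*
$$K_s=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(U|R_s)\,\|\,\mathrm{Haar}\big).$$
*Then every function $F$ that is 1-Lipschitz on the unitary orbit of $D$ satisfies*
$$\big|\mathbb EF(U^\dagger XU)-\bar F(D)\big|^2\le C\Big[\sum_{s=1}^m4^{-s}\,\mathbb E\|\hat V_s-V_s\|_2^2+\mathbb E\|\hat X-X\|_2^2+\frac1d\sum_{s=1}^{m+1}4^{-s}K_s\Big].\tag{B6}$$

*Proof: step 1* — We first turn the estimates into a single unitary $Q$. Start from the empty matrix $Q_0$. For $s=1,\dots,m$, let $Q_s$ be closest to $\hat V_s$ among the $d\times r_s$ isometries that extend $Q_{s-1}$. Put $a_s=\|Q_s-V_s\|_2$.

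By (B5), some extension of $Q_{s-1}$ lies within $\sqrt2a_{s-1}$ of $V_s$. Hence
$$a_s\le\sqrt2\,a_{s-1}+2\|\hat V_s-V_s\|_2 .$$
Let $Q$ be a unitary extension of $Q_m$ that minimizes $\|QDQ^\dagger-\hat X\|_2$. Compare it with the extension $V'$ given by (B5), for which $\|V'-V\|_2\le\sqrt2a_m$. Using (B3),
$$\|QDQ^\dagger-X\|_2\le2\|\hat X-X\|_2+\|V'DV'^\dagger-X\|_2\le2\|\hat X-X\|_2+\Big(24\sum_{s\le m}4^{-s}a_s^2\Big)^{1/2}.$$
By (B4), $\mathbb E\|QDQ^\dagger-X\|_2^2$ is bounded by the first two terms on the right of (B6). For every $s\le m+1$, the first $r_s$ columns of $Q$ are determined by $R_s$.

*Proof: step 2* — We now couple $W=U^\dagger Q$ with a Haar unitary. Given $R_s$, the map $U\mapsto U^\dagger Q_s=W_s$ sends Haar measure to the uniform measure on isometries. Data processing and convexity give
$$\mathrm{KL}(\operatorname{law}W_s\,\|\,\text{uniform})\le K_s.$$
Let $\pi_s$ be the law of a uniformly random unitary completion of $W_s$. Then $\pi_0$ is Haar measure, $\pi_{m+1}$ is the law of $W$, and $\mathrm{KL}(\pi_s\|\pi_0)\le K_s$.

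The laws $\pi_s$ and $\pi_{s-1}$ have the same marginal on the first $r_{s-1}$ columns. Given these columns, the set of completions is isometric to $\mathrm U(d-r_{s-1})$, and both $\pi_{s-1}$ and $\pi_0$ are Haar on it. By the chain rule, the conditional law under $\pi_s$ has mean relative entropy at most $K_s$ with respect to this Haar measure.

Since $d-r_{s-1}\ge d/2$, (B1) gives a coupling of $W^{(s-1)}\sim\pi_{s-1}$ and $W^{(s)}\sim\pi_s$ in which the first $r_{s-1}$ columns agree and
$$\mathbb E\|W^{(s)}-W^{(s-1)}\|_2^2\le CK_s/d.$$
Join these couplings into a Markov chain. The first $r_s$ columns do not change after step $s$, so
$$\|W^{(m+1)}_s-W^{(0)}_s\|_2\le\|W^{(s)}-W^{(0)}\|_2.$$
Apply (B4) to the sequence on the right, and then (B3). This gives
$$\mathbb E\big\|W^{(m+1)}DW^{(m+1)\dagger}-W^{(0)}DW^{(0)\dagger}\big\|_2^2\le\frac Cd\sum_{s=1}^{m+1}4^{-s}K_s.$$
The first operator has the law of $U^\dagger QDQ^\dagger U$, and the second is uniform on the orbit of $D$. Together with step 1 and the Lipschitz property of $F$, this proves (B6). ∎

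## Appendix C: Proof of Theorem 1

*Gaussian channels* — Let $R$ be a record, and let $y\in\mathbb R^n$ be a square-integrable function of $(U,R)$. To *transmit* $y$ means to append to $R$ the path
$$Y(u)=uy+\Xi(u),\qquad0\le u\le1,$$
where $\Xi$ is a fresh standard Brownian motion. Let $\hat y(u)$ be the conditional mean of $y$ given $R$ and the path up to time $u$. Define the innovation $B=Y(1)-\int_0^1\hat y(u)\,du$, which is determined by the new record.

We use two classical results, each applied conditionally on $R$. By the innovation theorem [24], $B$ is a standard Gaussian vector independent of $R$. By Duncan's theorem [25], the conditional mutual information is $\mathsf I(U;Y|R)=\frac12\int_0^1\mathbb E\|y-\hat y(u)\|^2du$. Since $\mathbb E\langle y,\hat y(u)\rangle=\mathbb E\|\hat y(u)\|^2$, this becomes
$$\mathsf I(U;Y|R)=\tfrac12\,\mathbb E\langle y,B\rangle\le\tfrac12\,\mathbb E\|y\|^2.\tag{C1}$$
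We call this quantity the *cost* of the transmission. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and $\mathbb H$ with $\mathbb R^{d^2}$.

*Reduction to one spectrum* — Let $\theta\le\frac12$ be a small positive number, to be chosen depending only on $\Lambda$, and put $\eta=\theta^{14}$.

Every unit $X\in\mathbb H_0$ satisfies $\|X\|_\mu\ge\mathbb E_\mu t_X^2/\max|t_X|\ge1/(d+1)$. Lemma 1 therefore settles any bounded range of dimensions, for every $U$. We may thus assume that $d$ is large in terms of $\theta$, and in particular that $\theta^4d\ge1$.

Call $U$ *bad* if some unit $X\in\mathbb H_0$ has $\|X\|_\mu\le\eta$ and $\|U^\dagger XU\|_\nu\le\eta$. If $U$ is not bad, Lemma 1 applies to $\omega_U$ with $\gamma=\eta/2$.

Classify the spectra of unit traceless operators by rounding each eigenvalue down to a multiple of $\eta/\sqrt d$. A class is specified by the multiplicities of the rounded values. For large $d$ the number of classes is therefore at most
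$$(d+1)^{2\sqrt d/\eta+2}\le e^{\theta^2d/2}.$$
Choose a unit traceless diagonal representative $D$ in each class, ordered as in Appendix B. Every unit $X\in\mathbb H_0$ is within $\eta$ of the orbit of a representative. By (2), every bad $U$ belongs to one of the closed sets
$$\mathcal B_D=\big\{U:\ \exists V\text{ unitary},\ \|VDV^\dagger\|_\mu\le2\eta,\ \ \|U^\dagger VDV^\dagger U\|_\nu\le2\sqrt\Lambda\,\eta\big\}.$$
It suffices to show that each $\mathcal B_D$ has Haar measure less than $e^{-\theta^2d}$.

Suppose this fails for some $D$. From now on, $U$ has the Haar law conditioned on $\mathcal B_D$, so
$$\mathrm{KL}(\operatorname{law}U\,\|\,\mathrm{Haar})\le\theta^2d.\tag{C2}$$
Let $V=V(U)$ be a witness, with columns $v_i$, and put $X=VDV^\dagger$. By (1) and Hölder's inequality, every $\Delta\in\mathbb H$ satisfies
$$\langle X,\Delta\rangle=\kappa\,\mathbb E_\mu[t_Xt_\Delta]\le\kappa\,(\mathbb E_\mu|t_X|)^{1/2}(\mathbb E_\mu t_X^2)^{1/4}(\mathbb E_\mu t_\Delta^4)^{1/4}\le3\sqrt\eta\,(\mathbb E_\mu t_\Delta^4)^{1/4}.\tag{C3}$$
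This holds pointwise, so $\Delta$ may depend on $X$.

*The records* — Let $m$ be the largest integer with $4^m\le\theta^4d$, and use the scales of Appendix B. Starting from the empty record, perform the following round for $i=1,\dots,r_m$. The vectors $\xi_i,\xi_i'$ are the standard Gaussian endpoints of the two noise paths.

1. Transmit $\theta\sqrt d\,v_i$. Dividing the endpoint by $\sqrt d$ gives
$$z_i=\theta v_i+\xi_i/\sqrt d .$$
By (C1), the cost is at most $\theta^2d/2$.

2. Transmit $\sqrt d\,Xz_i/(\theta^2x_i)$. Call the cost $J_i$ and the innovation $B_i$. Multiplying the endpoint by $\theta/\sqrt d$ gives
$$\hat v_i=v_i+\frac{X\xi_i}{\theta x_i\sqrt d}+\frac{\theta\,\xi_i'}{\sqrt d}.$$

After the last round, transmit $dX/\theta\in\mathbb H$, with cost $J_*$ and innovation $\Gamma$. Let $\hat X$ be the endpoint multiplied by $\theta/d$.

For $s\le m$, let $R_s$ be the record after round $r_s$, and put $\hat V_s=(\hat v_1,\dots,\hat v_{r_s})$. Let $R_{m+1}$ be the complete record.

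*Accuracy* — For $i\le r_m$ we have $x_i^2>4^{-m}\ge1/(\theta^4d)$, so
$$\mathbb E\|\hat v_i-v_i\|^2=\frac2{\theta^2x_i^2d}+2\theta^2\le4\theta^2.$$
Also $\mathbb E\|\hat X-X\|_2^2=\theta^2$. By (B2), the first two terms in (B6) are at most $C\theta^2$.

*Cost of the eigenvectors* — Define
$$\Delta=\tfrac12\sum_{i\le r_m}x_i\,(z_iB_i^\dagger+B_iz_i^\dagger),\qquad S=\sum_{i\le r_m}x_i^2\,z_iz_i^\dagger .$$
The equality in (C1) gives
$$\sum_{i\le r_m}x_i^2J_i=\frac{\sqrt d}{2\theta^2}\,\mathbb E\langle X,\Delta\rangle.\tag{C4}$$

Each $B_i$ is standard Gaussian and independent of the record preceding its transmission. That record determines $z_1,\dots,z_i$ and $B_1,\dots,B_{i-1}$. For a fixed outcome $b$, therefore,
$$t_\Delta(b)=d\sum_ix_i\operatorname{Re}\big[(\psi_b^\dagger z_i)(B_i^\dagger\psi_b)\big]$$
is the final value $Z$ of a martingale $(Z_i)$ with conditionally Gaussian increments. Their conditional variances are $\sigma_i^2=d^2x_i^2|\psi_b^\dagger z_i|^2$, with sum $q=d\,t_S(b)$.

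Expanding the fourth power, and applying Cauchy–Schwarz and Doob's inequality, gives
$$\mathbb EZ^4=\sum_i\mathbb E\big[6Z_{i-1}^2\sigma_i^2+3\sigma_i^4\big]\le\tfrac{32}3\big(\mathbb EZ^4\;\mathbb Eq^2\big)^{1/2}+3\,\mathbb Eq^2.$$
All these moments are finite, so $\mathbb EZ^4\le C\,\mathbb Eq^2$.

Since $S$ is positive, tightness gives $\mathbb E_\mu t_S^2\le2(\operatorname{tr}S)^2$. Since $\sum_i x_i^2\le1$, we also have $\mathbb E(\operatorname{tr}S)^2\le\max_i\mathbb E\|z_i\|^4\le C$. Averaging over $b$ therefore yields $\mathbb E\,\mathbb E_\mu t_\Delta^4\le Cd^2$. By (C3), (C4) and Jensen's inequality,
$$\sum_{i\le r_m}x_i^2J_i\le C\sqrt\eta\,d/\theta^2\le C\theta^2d.\tag{C5}$$

*Cost of the last transmission* — The innovation $\Gamma$ is standard Gaussian in $\mathbb H$, so $\mathbb E\,t_\Gamma(b)^4=3d^4$. By (C1) and (C3),
$$J_*=\frac d{2\theta}\,\mathbb E\langle X,\Gamma\rangle\le C\sqrt\eta\,d^2/\theta.$$
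Since $4^{m+1}>\theta^4d$,
$$4^{-m-1}J_*\le C\sqrt\eta\,d/\theta^5=C\theta^2d.\tag{C6}$$

*Conclusion* — We have $K_s=\mathrm{KL}(\operatorname{law}U\|\mathrm{Haar})+\mathsf I(U;R_s)$. By the chain rule, $\mathsf I(U;R_s)$ is the total cost of the transmissions in $R_s$. Combining (B2), (C2), (C5) and (C6),
$$\sum_{s=1}^{m+1}4^{-s}K_s\le\frac{\theta^2d}3+\frac43\sum_{i\le r_m}x_i^2\Big(\frac{\theta^2d}2+J_i\Big)+4^{-m-1}J_*\le C\theta^2d.$$

Apply Proposition 1 to $F=\|\cdot\|_\nu/\sqrt\Lambda$, which is 1-Lipschitz on $\mathbb H_0$ by (2). The definition of $\mathcal B_D$ gives $F(U^\dagger XU)\le2\eta$, while (A1) gives $\bar F(D)\ge1/(3\sqrt\Lambda)$. Hence
$$\frac1{3\sqrt\Lambda}\le2\theta^{14}+C\theta .$$
This is false when $\theta$ is a sufficiently small universal multiple of $\Lambda^{-1/2}$. For that choice, the bad unitaries have measure at most $e^{-\theta^2d/2}$, which proves Theorem 1. ∎

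## Appendix D: Proof of Theorem 2

We first prove a law of large numbers for unitary conjugations that is uniform over operators.

**Proposition 2.** *Let $F$ be 1-Lipschitz on the unit ball of $\mathbb H_0$. Let $k\ge2$, and let $U_1,\dots,U_k$ be independent Haar unitaries. With probability at least $1-\frac14k^{-d/2}$, every $X$ in that ball satisfies*
$$\Big|\frac1k\sum_{j=1}^kF(U_j^\dagger XU_j)-\bar F(X)\Big|\le\alpha:=C_*\sqrt{\frac{\log k}k},$$
*where $C_*$ is a universal constant.*

*Proof.* Put $\sigma=k^{-1/2}$ and $\ell=\log(3/\sigma)$. Any subset of a ball of radius $r$ in $\mathbb R^n$ contains a $\sigma r$-net with at most $e^{n\ell}$ points. Apply this to the traceless spectra. At the price of an error $2\sigma$, it suffices to treat the orbits of at most $e^{d\ell}$ diagonal matrices $D$.

Fix $D$ and a sign. Let $\mathcal B$ be the event that some $X=VDV^\dagger$ has a deviation of that sign and of size at least $\alpha-2\sigma$. Suppose that $\Pr\mathcal B\ge e^{-2d\ell}$. Condition on $\mathcal B$ and choose a witness $V$.

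Let $m$ be the largest integer with $4^m\le d/2$. Then (B2) gives $\sum_{s\le m+1}4^{-s}r_s\le10/3$. For $s\le m$, let $\hat V_s$ be the point nearest to $V_s$ in a $\sigma\sqrt{r_s}$-net of the $d\times r_s$ isometries. Let $\hat X$ be the point nearest to $X$ in a $\sigma$-net of the unit ball. The first two terms in (B6) are then at most $C\sigma^2$.

Let $R_s$ list the first $s$ of these $m+1$ net points. Its Shannon entropy is at most $2d\ell\sum_{u\le s}r_u$. Let $K_s^{(j)}$ be the quantity $K_s$ for the unitary $U_j$. Relative entropy with respect to a product measure is superadditive, so
$$\sum_jK_s^{(j)}\le\log\frac1{\Pr\mathcal B}+\mathsf I(U_1,\dots,U_k;R_s)\le2d\ell\Big(1+\sum_{u\le s}r_u\Big).$$
It follows that $\sum_j\sum_s4^{-s}K_s^{(j)}\le Cd\ell$.

Apply Proposition 1 to each $U_j$ and average over $j$, using Cauchy–Schwarz. The result is
$$\alpha-2\sigma\le C\sqrt{\sigma^2+\ell/k},$$
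which is false if $C_*$ is large enough. Thus $\Pr\mathcal B<e^{-2d\ell}$. A union bound over $D$ and the sign gives a failure probability of at most $2e^{-d\ell}\le\frac14k^{-d/2}$. ∎

*Four test functions* — Put $\tau=2\log k$. Let $\chi(x)$ be $x$ clipped to $[-\tau,\tau]$, and let $\Phi(x)=\int_0^x\chi(y)^2dy$. Consider $F(X)=\mathbb E_\mu\varphi(t_X)$ for
$$\varphi(x)=|x|,\qquad(x-\chi(x))^2,\qquad\chi(x)^2,\qquad\Phi(2x).$$
By (1) and Cauchy–Schwarz, these four functions $F$ have Lipschitz constants at most $L=1,\ 2,\ 2\tau,\ 2\tau^2$ on the unit ball of $\mathbb H_0$. By Proposition 2, with probability at least $1-k^{-d/2}$,
$$|\mathbb E_\omega\varphi(t_X)-\mathbb E_{\rm H}\varphi(t_X)|\le L\alpha\tag{D1}$$
for all four functions and all $X$ in that ball. We work on this event.

Choose $k_0$ so that $\alpha\le1/12$, $\tau\ge1$ and $\tau\alpha\le1$ for $k\ge k_0$. The first test function and (A1) then give $\|X\|_\omega\ge\|X\|_2/4$ on $\mathbb H_0$.

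*The estimator* — We may assume that $O$ is traceless with $\|O\|_2=1$. By (A1),
$$\mathbb E_{\rm H}\big[t_O^4\,\mathbf 1_{|t_O|>\tau}\big]\le Ce^{-\tau/4}=Ck^{-1/2}.\tag{D2}$$
Split the canonical estimator as $\kappa t_O=f+h$, with $f=\kappa\chi(t_O)$. The second test function and (D2) give $\mathbb E_\omega h^2\le C\alpha$.

The part of $O$ missed by $f$ is $T=\sum_bh(b)\omega_b$. It satisfies $\langle T,X\rangle=\mathbb E_\omega[ht_X]$ for all $X\in\mathbb H$. Since $\omega$ is tight, both $\|T_0\|_2$ and $|\operatorname{tr}T|/d$ are at most $C\sqrt\alpha$. Lemma 1 provides an unbiased estimator $g$ of $T$ with $|g|\le C\sqrt\alpha$. Then $\hat o=f+g$ is unbiased for $O$, and
$$|\hat o|\le C\tau,\qquad|\hat o^2-f^2|\le C\tau\sqrt\alpha.\tag{D3}$$

*The variance* — For any state $\rho$ we have $t_\rho=1+t_{\rho_0}$ and $\|\rho_0\|_2\le1$. The second moment of $f$ on $\rho$ is $\kappa^2\mathbb E_\omega[\chi(t_O)^2t_\rho]$. Since $\Phi'$ is $2\tau$-Lipschitz,
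$$\big|\Phi(t_{O+u\rho_0})-\Phi(t_O)-u\,\chi(t_O)^2\,t_{\rho_0}\big|\le\tau u^2\,t_{\rho_0}^2 .$$
Take $u=\sqrt{\tau\alpha}\le1$. The mean of $t_{\rho_0}^2$ is at most one under both $\mathbb E_\omega$ and $\mathbb E_{\rm H}$. Apply (D1) with the third test function at $O$, and with the fourth at $O/2$ and $(O+u\rho_0)/2$. This gives
$$\big|\mathbb E_\omega[\chi(t_O)^2t_\rho]-\mathbb E_{\rm H}[\chi(t_O)^2t_\rho]\big|\le2\tau\alpha+2\tau u+\frac{4\tau^2\alpha}u\le C\tau^{3/2}\sqrt\alpha .$$

By (D2), Cauchy–Schwarz and $\mathbb E_{\rm H}t_\rho^2\le2$, removing the clipping changes the Haar average by at most $Ck^{-1/4}$. Together with (D3), this shows that the second moment of $\hat o$ on $\rho$ is within $Ck^{-1/4}\log^2k$ of
$$\kappa^2\,\mathbb E_{\rm H}[t_O^2t_\rho]=\operatorname{Var}_3(O,\rho)+(\operatorname{tr}\rho O)^2.$$
Since $\hat o$ is unbiased, Eq. (5) follows. ∎

## Appendix E: Limiting examples

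*One copy is not enough* — For a complete set of MUBs, take two vectors from the same basis. For a SIC, take any two of its vectors. In both cases the two outcome distributions have total variation distance $1/(d+1)$. The fidelities of the two states with the first vector differ by at least $2/3$.

An estimate with error below $1/3$ and success probability $2/3$ distinguishes the two states. It therefore requires $N\ge(d+1)/3$ samples, whatever the post-processing.

*A small averaged variance is not enough* — Let $e_1,\dots,e_d$ be the standard basis, and let $\mu$ have elements
$$\tfrac12e_ie_i^\dagger,\qquad\frac{(e_i+\zeta e_j)(e_i+\zeta e_j)^\dagger}{8(d-1)}\quad(i<j,\ \zeta^4=1).$$
Then
$$\mathbb E_\mu t_X^2\ge\frac d2\sum_iX_{ii}^2+\frac d{2(d-1)}\sum_{i<j}|X_{ij}|^2\ge\tfrac14\|X\|_2^2.$$
The state-averaged canonical variance is at most $\|O_0\|_2^2$ divided by the smallest frame eigenvalue [3], so here it is at most $4\|O_0\|_2^2$. Nevertheless, two copies of this frame fail for every unitary $U$.

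Choose a column $u$ of $U$ with $|u_1|^2\le1/d$, and adjust its phase so that $\operatorname{Re}u_1=0$. The projectors onto the unit vectors $(e_1\pm u)/\sqrt2$ differ by
$$X=e_1u^\dagger+ue_1^\dagger,\qquad\|X\|_2^2=2-2|u_1|^2\ge1.$$
Both $X$ and $U^\dagger XU$ have zero diagonal and are supported on a single row and column, each of Euclidean norm at most one. By Cauchy–Schwarz, both have $\mu$-norm at most $(d-1)^{-1/2}$.

With $\nu=\mu$, the two states therefore give outcome distributions on $\omega_U$ at total variation distance $O(d^{-1/2})$. Their expectation values for the unit observable $X/\|X\|_2$ differ by at least one. Estimating this observable to error below $1/2$ thus requires $\Omega(\sqrt d)$ samples.
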